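# BALANCE-WEIGHT SAMPLING CAN NEED A CUBIC BUDGET TO SELECT THE MOST PROBABLE BEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selection of the most probable best when a continuous posterior is replaced by $B$ sampled parameters, and ask how the simulation budget must grow with $B$. Outputs are normal with a common known variance, and the number of solutions and the warm-up size are fixed. The most probable best is unique, and two mean responses lie within $t$ of each other with posterior probability $O(t)$. For every warm-up size, we construct a six-solution problem on which the balance-weight algorithms of Kim, Kim, and Song (2021) select incorrectly with probability tending to one. This happens at every budget $o(B^{5/2})$ for i.i.d. parameters and at every budget $o(B^3)$ for stratified parameters. The exponent three is sharp: with weights floored at one, their first algorithm always settles on the correct solution within $O_p(B^3)$ replications. Its unweighted counterpart needs only $O_p(B^2\log B)$, and equal allocation needs $O_p(B)$. Finally, for i.i.d. parameters and regularly crossing mean responses, the balanced static allocation has a Poisson–Dirichlet limit and a large deviation rate of order $1/B$, whereas the rate of equal allocation stays bounded away from zero.

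## 1 INTRODUCTION

A simulation model whose input distribution is fitted to finite data rarely singles out one optimal solution, because different plausible input parameters favor different solutions. Kim et al. (2021) propose to select the *most probable best* (MPB), the solution most likely to be optimal under the posterior. They replace the posterior with $B$ draws and maximize a lower bound on the large deviation rate (LDR) of the probability of false selection. The resulting optimal computing budget allocation (OCBA) rule attaches a *balance weight* to each solution-parameter pair. In their experiment with $B=50$, sequential algorithms driven by these weights beat both equal allocation and an unweighted rule for contextual ranking and selection (R&S). Since $B$ controls how well the posterior is approximated, one would like to take it large.

Earlier analyses of such procedures fall into three groups. The first studies sampling ratios. Glynn and Juneja (2004) characterize the rate-optimal ratios, and Chen and Ryzhov (2019) and Gao et al. (2019) learn them by balancing. For the MPB, Kim et al. (2022) show that a plug-in algorithm may miss its target ratios and give variants that converge to them. The second group studies error exponents on a problem of fixed size. Wu and Zhou (2018) and Li and Wan (2026) show that targeting optimal ratios can destroy exponential convergence, for instance under unknown variances or exact ties. Degenne (2023) and Goldberger (2026) show that the optimal static rate cannot in general be attained uniformly. The third group asks how the budget must grow with the problem size; Hong et al. (2022) and Li et al. (2025) take this view for the number of solutions in classical R&S. To our knowledge, no such result is available for the MPB.

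In this work, we fix a posterior and a warm-up size and let $B$ grow. We study the *settling time*, the budget after which the selection is always correct. Table 1 summarizes the results, which assume normal outputs with a common known variance, a unique MPB, and a bound on the probability of near-ties (Assumption 1). On our example, the balance weights make the procedure polynomially slower than both baselines.

Table 1: Order in probability of the settling time.

| Sampling rule | Upper bound, all problems | Lower bound, example of Section 4 |
|---|---|---|
| Equal allocation | $B$ | $B$ (warm-up) |
| Unweighted balancing | $B^2\log B$ | $B$ (warm-up) |
| Balance weights, floored at one | $B^3$ | $B^{5/2}$ (i.i.d.), $B^3$ (stratified) |

The cubic order has two sources. Among $B$ parameters, some have two leading solutions whose means differ by about $1/B$, so one unit of evidence there costs about $B^2$ replications. The weights can then demand about $B$ units at such a parameter before the algorithm revisits an MPB that was unlucky in the warm-up. The example has four rivals with equal posterior probabilities of being best. A loss occurs without this symmetry as well: whenever the mean responses cross regularly and the parameters are i.i.d., the balanced static allocation has an LDR of order only $1/B$.

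Our proofs borrow several ideas. Freezing a solution after a bad warm-up is used by Wu and Zhou (2018), and Li and Wan (2026) exploit ties among inferior solutions. Controlling entire paths of running means follows Li et al. (2025). Our upper bounds locate a time at which the smallest index is large, as in the analysis of thresholding bandits by Locatelli et al. (2016) and Ouhamma et al. (2021). The latter also discuss the budget wasted on near-ties. The new difficulty is that the balance weights change with the estimated vote counts, and we control this feedback along every sample path in a likely event.

The rest of the paper proceeds as follows. Section 2 presents the model and a bound on simulation error. Section 3 defines the sampling rules and the settling time. Sections 4 and 5 prove the lower and upper bounds, and Section 6 treats the static allocation.

## 2 PRELIMINARIES

There are $k\ge3$ solutions with mean responses $y_1(\theta),\dots,y_k(\theta)$, and smaller is better. Let $\Pi$ be the posterior of $\theta$, and let $p_i$ be the posterior probability that solution $i$ is best.

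**Assumption 1** (a) $D:=p_1-\max_{j\ne1}p_j>0$. (b) There is $L<\infty$ such that $\Pi(|y_i-y_j|\le t)\le Lt$ for all $i\ne j$ and $t>0$.

The parameters $\theta_1,\dots,\theta_B$ are independent, and the average of their $B$ distributions is $\Pi$. Two designs are of particular interest. In the *i.i.d. design* of Kim et al. (2021), each $\theta_b\sim\Pi$. In the *stratified design*, defined when $\Pi$ is uniform on $[0,1]$, $\theta_b$ is uniform on $[(b-1)/B,b/B]$. Write
$$y_{ib}=y_i(\theta_b),\qquad i^b=\arg\min_i y_{ib},\qquad g_b=\min_{i\ne j}|y_{ib}-y_{jb}|.$$

The $r$th replication at the pair $(i,b)$ returns $y_{ib}+\varepsilon_{ibr}$. The $\varepsilon_{ibr}$ are i.i.d. standard normal and independent of the parameters. Let $e_{ib}(m)=m^{-1}\sum_{r\le m}\varepsilon_{ibr}$. Time counts all replications made so far. At time $n$, the pair $(i,b)$ has count $N_{ib}(n)$ and sample mean $X_{ib}(n)$. The *evidence* separating solutions $u$ and $v$ at $b$ is
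$$E_b(u,v)=\frac{(X_{ub}-X_{vb})^2}{2(1/N_{ub}+1/N_{vb})}.$$
Ties among true or sample means have probability zero and are ignored.

All limits are as $B\to\infty$ with the problem fixed. "With high probability" means with probability tending to one, over both the parameters and the outputs. We repeatedly use the following law of large numbers. Suppose a function of $\theta_b$ and the errors at $b$ is square integrable when $\theta_b\sim\Pi$. Then, by Chebyshev's inequality, its average over $b$ converges in probability to its mean under $\Pi$.

To bound the errors under any sampling rule, define for $g>0$
$$\psi_{ib}(g)=\sup_{m\ge1}\ \frac m2\Big(|e_{ib}(m)|-\frac g4\Big)_+^2 .$$

**Lemma 1** (a) For $z\ge0$, $\mathrm P(\psi_{ib}(g)>z)\le3g^{-1/2}e^{-z/4}$.

(b) Suppose $|y_{ub}-y_{vb}|\ge g$, and the sample means of $u$ and $v$ at $b$ are in the wrong order at some time $t\ge\tau$. Then at time $\tau$,
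$$E_b(u,v)\le16\big(\psi_{ub}(g)+\psi_{vb}(g)\big).$$

*Proof.* (a) A standard normal $Z$ satisfies $\mathrm P(|Z|>x)\le e^{-x^2/2}$. A union bound over $m$ gives
$$\mathrm P(\psi_{ib}(g)>z)\le\sum_{m\ge1}e^{-mg^2/32-z}\le32g^{-2}e^{-z}.$$
Now use $\min(1,x)\le x^{1/4}$.

(b) Put $\Delta=|y_{ub}-y_{vb}|$ and
$$s=\sqrt{2\psi_{ub}(g)/N_{ub}(\tau)}+\sqrt{2\psi_{vb}(g)/N_{vb}(\tau)}.$$
From time $\tau$ on, the two absolute errors sum to at most $g/2+s\le\Delta/2+s$. A wrong order therefore forces $\Delta\le2s$. Hence the sample means at time $\tau$ differ by at most $3\Delta/2+s\le4s$. The claim follows by applying the Cauchy–Schwarz inequality to $s$. ∎

## 3 PROBLEM FORMULATION

An *assignment* $a$ names one solution $a_b$ for each $b$. Solution $i$ receives $v_i=|\{b:a_b=i\}|$ votes. The *leader* $\ell$ has the most votes, with ties resolved in favor of the smallest index. Let $d_i=v_\ell-v_i$, $d=\min_{i\ne\ell}d_i$, and $\Xi=\{(i,b):i\ne\ell,\ i\ne a_b\}$. The balance weight of $(i,b)\in\Xi$ is
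$$W_{ib}=\begin{cases}\max\{1,\min(d,d_i/2)\},&a_b=\ell,\\ \max\{1,d_i\},&a_b\ne\ell.\end{cases}\tag{1}$$
These are the *floored* weights of Kim et al. (2022). The *original* weights of Kim et al. (2021) omit the maximum with one. When $d=0$, the original rule replaces zero weights by one and all other weights by infinity.

The *true assignment* is $(i^b)$. Its leader is solution 1 with high probability, so the MPB of the sampled problem agrees with that of $\Pi$. The *sample assignment* consists of the sample bests $\hat\imath^b=\arg\min_iX_{ib}$. We mark its quantities with hats, and its leader $\hat\ell$ is the current selection. The *index* of $(i,b)\in\hat\Xi$ is $\hat W_{ib}E_b(i,\hat\imath^b)$.

**Algorithm 1** (Kim et al. 2021)

1. Make $n_0\ge1$ replications at every pair.
2. Find a pair $(i,b)\in\hat\Xi$ with the smallest index.
3. If $N_{\hat\imath^bb}^2<\sum_{j\ne\hat\imath^b}N_{jb}^2$, simulate $(\hat\imath^b,b)$. Otherwise simulate $(i,b)$. Return to Step 2.

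*Unweighted balancing* is the same algorithm with all weights equal to one and with Step 2 ranging over all pairs with $i\ne\hat\imath^b$. This is the balancing rule for contextual R&S (Gao et al. 2019).

Our lower bound covers a wider class. A *balance-weight policy* begins with Step 1 and afterwards simulates $(i,b)$ only if at least one of the following holds:

- $(i,b)$ has the smallest index, under either the floored or the original weights;
- $i$ is the sample best at $b$;
- $i$ is the current leader.

The class contains Algorithms 1 and 2 of Kim et al. (2021). It permits arbitrary extra exploration of the leader, of which their expected improvement step is one example.

The *settling time* $T_B$ is the smallest $n\ge n_0kB$ such that $\hat\ell=1$ at all times $t\ge n$.

The next lemma is the counting argument behind Proposition 1 of Kim et al. (2021), in a form that allows tied votes.

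**Lemma 2** Compute $\ell,d_j,\Xi,W$ from an assignment $a$. Suppose that under another assignment $a'$, some $j\ne\ell$ has at least as many votes as $\ell$, and strictly more if $d_j=0$. Then there is a set $S$ with $(a'_b,b)\in\Xi$ for all $b\in S$ such that, for all nonnegative numbers $x_{ib}$,
$$\min_{(i,b)\in\Xi}W_{ib}x_{ib}\le\sum_{b\in S}x_{a'_bb}.$$

*Proof.* Let $s_b$ be the decrease in $v_\ell-v_j$ caused by replacing $a_b$ with $a'_b$, and let $S=\{b:s_b>0\}$. Then $\sum_{b\in S}s_b\ge\max(1,d_j)$. For $b\in S$, we have $a'_b\notin\{\ell,a_b\}$. Moreover, $a_b=\ell$ or $a'_b=j$, and $s_b=2$ exactly when both hold. By (1), $W_{a'_bb}\le\max(1,d_j/s_b)$. Thus $\sum_{b\in S}1/W_{a'_bb}\ge1$, which gives the claim. ∎

## 4 LOWER BOUND ON THE SIMULATION BUDGET

Let $\Pi$ be uniform on $[0,1]$. For $0<p<1/5$ and $M>0$, consider five equally spaced designs under quadratic loss, together with an inferior copy of one of them:
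$$\begin{aligned}y_j(\theta)&=M\big(\theta-(j-\tfrac32)p\big)^2,\qquad j\in R:=\{2,3,4,5\},\\ y_1(\theta)&=M\big(\theta-\tfrac92p\big)^2,\qquad y_6(\theta)=y_1(\theta)+1.\end{aligned}\tag{2}$$
The four *rivals* in $R$ are best on $[0,p]$, $[p,2p]$, $[2p,3p]$ and $[3p,4p]$, respectively. Solution 1 is best on $[4p,1]$ and is the MPB. Apart from the constant $y_6-y_1$, every difference $y_i-y_j$ is affine with absolute slope at least $2Mp$. Hence Assumption 1 holds.

**Theorem 1** For every $n_0\ge1$, there are $p$ and $M$ for which Problem (2) has the following property. Let $n_B=o(B^{5/2})$ under the i.i.d. design, or $n_B=o(B^3)$ under the stratified design. With high probability, every balance-weight policy has $\hat\ell\ne1$ at all times from the end of the warm-up to $n_B$.

*Proof.* **Step 1: choice of $p$ and $M$.** Consider the events
$$F_b=\Big\{e_{1b}(n_0)\ge4,\ \sup_me_{6b}(m)\le1\Big\},$$
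$$A_b=\Big\{e_{1b}(m)<\tfrac12\text{ and }e_{6b}(m)>-\tfrac12\text{ for all }m\Big\}.$$
Both have positive probability, because a random walk with negative drift stays negative forever with positive probability. Let $q$ be the smaller of the two probabilities; it depends only on $n_0$. Set $p=1/(5+q/2)$ and $\Lambda=pq/10$. Then $p_1=(1+q/2)p$, so
$$(1-q)p_1\le(1-q/2)p=p-5\Lambda.\tag{3}$$

Let $g'_b$ be the minimum of $|y_{ib}-y_{jb}|$ over the 14 pairs $\{i,j\}\ne\{1,6\}$, and let $\xi_b=\sum_i\psi_{ib}(g'_b)$. Call $b$ *clean* if $g'_b>1$ and $\xi_b=0$. At a clean $b$, every pair of solutions other than $\{1,6\}$ is in the correct order at all times, and no rival's true mean lies between $y_{1b}$ and $y_{6b}$. Therefore, at a clean $b$, the sample best is always $i^b$ if $i^b\in R$, and it always lies in $\{1,6\}$ if $i^b=1$.

When $\theta_b\sim\Pi$, we have $\mathrm P(g'_b\le t)\le14t/(Mp)$. Thus $\mathrm E[(g'_b)^{-1/2}]\le2\sqrt{14/(Mp)}$. By Lemma 1(a), $\xi_b$ is square integrable, and we may fix $M$ so large that
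$$\mathrm P(b\text{ is not clean})<\Lambda,\qquad\mathrm E\,\xi_b<\Lambda/64 .$$

**Step 2: a likely event.** Let $v_j$ be the true vote counts and $K=\max_{j,j'\in R}|v_j-v_{j'}|$. Then $K=O_p(\sqrt B)$ under the i.i.d. design, and $K\le4$ under the stratified design.

Let $b'$ and $b''$ index the parameters nearest to $p$ and $3p$, respectively. Under both designs,
$$\delta:=\max\{|y_{2b'}-y_{3b'}|,\ |y_{4b''}-y_{5b''}|\}=O_p(1/B).$$
The following statements hold together with high probability.

1. At most $\Lambda B$ parameters are not clean, and $\sum_b\xi_b\le\Lambda B/64$.
2. Every $j\in R$ has $v_j\ge(p-\Lambda)B$.
3. Among the $b$ with $i^b=1$, at most $(p-4\Lambda)B$ fail $F_b$, and at most $(p-4\Lambda)B$ fail $A_b$.
4. We have $i^{b'}\in\{2,3\}$ and $i^{b''}\in\{4,5\}$. Also $m\,e_{ib}(m)^2\le8\log B$ for all $i$, all $m\le n_B$, and $b\in\{b',b''\}$.
5. $(2K+1)(n_B\delta^2+16\log B)<\Lambda B$.

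Statements 1–3 follow from the law of large numbers and (3). The errors are independent of $b'$ and $b''$, so the error bound in statement 4 fails with probability at most $12n_BB^{-4}\to0$. The left side of statement 5 is $o_p(B)$ by the assumption on $n_B$. None of these statements involves the policy, and the rest of the proof is deterministic.

**Step 3: solution 1 trails.** Call $(1,b)$ *frozen* if $b$ is clean, $i^b=1$, and $F_b$ holds. Consider a time $t\le n_B$ by which no frozen pair has been simulated since the warm-up. At every frozen pair, $X_{1b}\ge X_{6b}+2$, so the sample best is 6 and $E_b(1,6)\ge1$. Where $A_b$ holds, solution 6 is never the sample best. Statements 1–3 now give
$$\hat v_1,\hat v_6\le(p-3\Lambda)B,\qquad\hat v_j\ge(p-2\Lambda)B\quad(j\in R).$$
Hence $\hat\ell\in R$ and $\hat d_1\ge\Lambda B$. Every frozen pair thus has index at least $\Lambda B$.

By induction on $t$, it suffices to show that the next replication is not made at a frozen pair. Solution 1 is neither the leader nor the sample best there, so such a pair can be simulated only if it has the smallest index. Under the original weights with $\hat d=0$, this is impossible: its weight is infinite, whereas the pairs in $\hat\Xi$ at parameters held by the leader have weight one. In every other case, the weights in use are at most those in (1). It is therefore enough to refute the following statement about the floored weights:
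$$\hat W_{ib}E_b(i,\hat\imath^b)\ge\Lambda B\quad\text{for all }(i,b)\in\hat\Xi.\tag{4}$$

**Step 4: under (4), all rivals have small weights.** Fix $j\in R\setminus\{\hat\ell\}$ and put $w=\max(1,\hat d_j)$. Two kinds of error can inflate the leader's margin over $j$:
$$\hat\imath^b=\hat\ell\ne i^b,\qquad\text{or}\qquad i^b=j\ne\hat\imath^b.$$
In both cases $(i^b,b)\in\hat\Xi$, and its weight is at most $w$ by (1). The solutions $i^b$ and $\hat\imath^b$ are in the wrong order, and one of them is a rival, so their true means differ by at least $g'_b$. By (4) and Lemma 1(b),
$$\Lambda B/w\le E_b(i^b,\hat\imath^b)\le16\xi_b.$$
Statement 1 then shows that each kind of error occurs at no more than $w/4$ parameters. Consequently,
$$\hat d_j\le(v_{\hat\ell}+w/4)-(v_j-w/4)\le K+w/2,$$
and so $w\le2K+1$.

**Step 5: a near-tie contradicts (4).** One of $\{2,3\}$ and $\{4,5\}$ does not contain $\hat\ell$. Let $b\in\{b',b''\}$ be the corresponding parameter and $s=\hat\imath^b$. Choose a member $u\ne s$ of that set. Then $(u,b)\in\hat\Xi$, and $\hat W_{ub}\le2K+1$ by Step 4.

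Write $e_u,e_s$ for the current errors at $b$. Since $y_{ub}\le\min_iy_{ib}+\delta$,
$$0\le X_{ub}-X_{sb}\le\delta+|e_u|+|e_s|.$$
The Cauchy–Schwarz inequality and statement 4 yield
$$E_b(u,s)\le n_B\delta^2+N_{ub}e_u^2+N_{sb}e_s^2\le n_B\delta^2+16\log B.$$
By statement 5, the index of $(u,b)$ is below $\Lambda B$. This contradicts (4). ∎

The problem in Theorem 1 depends on $n_0$ but not on $B$, so the MPB has a fixed advantage in posterior probability. Exploring the leader cannot help, because the neglected solution never becomes the leader. The result is asymptotic and makes no claim about moderate values such as $B=50$. It also does not cover policies that replace the sample means in the index, such as the posterior sampling and kernel regression variants of Kim et al. (2022).

## 5 UPPER BOUNDS ON THE SIMULATION BUDGET

We next show that no problem satisfying Assumption 1 needs more than a cubic budget. In this section, write $\psi_{ib}=\psi_{ib}(g_b)$ and
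$$\Psi=\sum_{i,b}\psi_{ib},\qquad\psi_{\max}=\max_{i,b}\psi_{ib},\qquad H=\sum_bg_b^{-2}.$$
When $\theta_b\sim\Pi$, we have $\mathrm P(g_b\le t)\le L't$ with $L'=k^2L$, so $\mathrm E\,g_b^{-1/2}<\infty$. Lemma 1(a) gives $\Psi=O_p(B)$ and $\psi_{\max}=O_p(\log B)$. Also, for every $\eta>0$,
$$\mathrm P\Big(\min_bg_b<\frac\eta B\Big)\le L'\eta,\qquad\mathrm E\sum_bg_b^{-2}\mathbf 1\Big\{g_b\ge\frac\eta B\Big\}\le\frac{2L'B^2}\eta.\tag{5}$$
Thus $H=O_p(B^2)$.

**Theorem 2** Under Assumption 1 and any design of Section 2, Algorithm 1 with the floored weights has $T_B=O_p(B^3)$. Unweighted balancing has $T_B=O_p(B^2\log B)$.

*Proof.* Let $z=\Psi$ for Algorithm 1 and $z=\psi_{\max}$ for unweighted balancing. We show that whenever solution 1 leads the true assignment,
$$T_B\le k2^k(n_0B+2048\,zH).\tag{6}$$

Put $m_b=n_0+\lfloor2048z/g_b^2\rfloor$, and call a solution *mature* at $b$ once its count there is at least $m_b$. Its error is then at most $g_b/4+\sqrt{2z/m_b}\le3g_b/8$. Two mature solutions are therefore in the correct order, with sample means at least $g_b/4$ apart. The evidence separating them is at least $g_b^2m_b/64>32z$.

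Let $\tau$ be the first time at which Step 2 picks a pair $(i,b)$ with both $i$ and $\hat\imath^b$ mature. We first bound $\tau$. If Step 3 simulates $i$ rather than $\hat\imath^b$, then $N_{\hat\imath^bb}\ge N_{ib}$. Before $\tau$, a mature solution can thus be simulated only as the sample best.

Fix $b$ and, for this paragraph, number the solutions by increasing true mean. Let $n_r$ be the count of solution $r$ at any given finite time not exceeding $\tau$. Whenever $r$ was simulated while mature, the solutions $1,\dots,r-1$ were immature. Step 3 then required
$$N_{rb}<\sum_{j\ne r}N_{jb}\le(r-1)m_b+\sum_{j>r}n_j.$$
Hence $n_r\le km_b+\sum_{j>r}n_j$, and downward induction gives $\sum_rn_r\le k2^km_b$. Summing over $b$ shows that $\tau$ is at most the right side of (6).

At time $\tau$, the smallest index exceeds $32z$, since all weights are at least one. Let $a$ be the sample assignment at $\tau$. Let $a'$ be either the true assignment or the sample assignment at some time $t\ge\tau$. If $a'_b\ne a_b$, these two solutions are in the wrong order at $\tau$ or at $t$. By Lemma 1(b), the evidence at time $\tau$ satisfies
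$$E_b(a'_b,a_b)\le16(\psi_{a'_bb}+\psi_{a_bb}).\tag{7}$$

For unweighted balancing, the right side of (7) is at most $32z$, a contradiction. Thus $a'=a$.

For Algorithm 1, suppose $a'$ and $a$ have different leaders. Lemma 2 applies with $j$ the leader of $a'$; the smallest-index rule supplies the strict inequality when $d_j=0$. Together with (7), the lemma bounds the smallest index at $\tau$ by $16\Psi$, again a contradiction.

In both cases, the leader at every $t\ge\tau$ is the leader of the true assignment. This proves (6). ∎

By Theorems 1 and 2, Algorithm 1 with floored weights has a settling time of exact order $B^3$ on Problem (2) under the stratified design: both $T_B/B^3$ and its reciprocal are bounded in probability. Under the i.i.d. design, the worst-case exponent lies between $5/2$ and $3$, and we have not determined it. Under either design, unweighted balancing is polynomially faster on this problem.

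A small amount of uniform exploration removes the loss.

**Proposition 1** Suppose Assumption 1 holds, and take any design of Section 2. Suppose a policy guarantees $\min_{i,b}N_{ib}(n)\ge\varphi(n/B)$, where $\varphi$ is nondecreasing, unbounded, and independent of $B$. Then there is a constant $C$ such that $T_B\le CB$ with high probability.

*Proof.* If all counts are at least $m$, every error at $b$ is at most $g_b/4+\sqrt{2\max_i\psi_{ib}/m}$. The sample best at $b$ can then be wrong only if $32\max_i\psi_{ib}/g_b^2\ge m$. This random variable is finite, so we may choose $m$ for which the inequality has probability below $D/4$ when $\theta_b\sim\Pi$.

With high probability, at most $DB/3$ parameters satisfy the inequality, and solution 1 leads the true assignment by more than $2DB/3$ votes. Each wrong sample best reduces a margin by at most two. Hence $\hat\ell=1$ whenever $\varphi(n/B)\ge m$. ∎

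Proposition 1 covers equal allocation. It also gives a simple repair of Algorithm 1: divide time into blocks of $kB$ replications, and simulate every pair once in blocks $1,4,9,\dots$. These blocks use a vanishing share of the budget as $n/B\to\infty$, yet they reduce the worst-case settling time from cubic to linear. No procedure that includes the warm-up can improve on this order.

## 6 STATIC ALLOCATION WITH MANY PARAMETERS

We finally examine the static allocation that the algorithms aim to learn. Here the means are known, the design is i.i.d., and all weights come from the true assignment. We work on the high-probability event that solution 1 leads with $d\ge2$, on which the floored and original weights coincide.

For sampling ratios $\alpha=(\alpha_{ib})$, the LDR of false selection is
$$LDR(\alpha)=\inf_x\ \frac12\sum_{i,b}\alpha_{ib}(x_{ib}-y_{ib})^2.$$
The infimum is over arrays with a unique minimizer at each $b$ in which some $j\ne1$ has at least as many votes as solution 1. This is the variational form of Theorem 1 of Kim et al. (2022).

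Let $\Delta_{ib}=y_{ib}-y_{i^bb}$. The least cost of reversing the order of $i$ and $i^b$ is
$$G_{ib}(\alpha)=\frac{\Delta_{ib}^2}{2(1/\alpha_{ib}+1/\alpha_{i^bb})}.$$
The *balanced allocation* $\alpha^{\rm bal}$ of Kim et al. (2021) maximizes $\min_{\Xi}W_{ib}G_{ib}(\alpha)$ over the simplex. Denote the maximum by $\underline{LDR}^*$.

**Assumption 2** As $t\downarrow0$, $t^{-1}\Pi(i\text{ is best},\ y_j-y_i\le t)\to\rho_{ij}$ for all $i\ne j$, with $\rho_{ij}>0$ for some pair with $j\ne1$. The posterior probability that the three smallest means lie within $t$ of one another is $o(t)$.

For example, suppose $\Pi$ has a positive continuous density on a compact interval, and the $y_i$ are continuously differentiable and meet only transversally and only two at a time. If the MPB is unique and $p_1<1$, then both assumptions hold.

For $j\ne1$, let $w_{1j}=\min\{D,(p_1-p_j)/2\}$, and let $w_{ij}=p_1-p_j$ for $i\notin\{1,j\}$. Define
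$$\kappa=\sum_{j\ne1}\sum_{i\ne j}\frac{\rho_{ij}}{\sqrt{w_{ij}}}>0.$$

**Theorem 3** Under Assumptions 1 and 2 and the i.i.d. design:

(a) $B\,\underline{LDR}^*$ converges in distribution to $Z^2/(4\pi\kappa^2)$, where $Z$ is standard normal.

(b) The parameter shares $\sum_i\alpha^{\rm bal}_{ib}$, in decreasing order, converge in finite-dimensional distributions to the Poisson–Dirichlet law $\mathrm{PD}(1/2,0)$.

(c) $\underline{LDR}^*\le LDR(\alpha^{\rm bal})\le2\,\underline{LDR}^*$.

(d) For some $c>0$, the LDR of equal allocation is at least $c$ with high probability.

*Proof.* Let $h_b$ be the least total allocation at $b$ that achieves $W_{ib}G_{ib}\ge1$ for all $i$ with $(i,b)\in\Xi$. Since $G_{ib}$ is homogeneous of degree one, $\underline{LDR}^*=1/\sum_bh_b$, and parameter $b$ receives the share $h_b/\sum_{b'}h_{b'}$. For $(i,b)\in\Xi$, the variable $\alpha_{ib}$ occurs in only one constraint, so every constraint is tight at the optimum.

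A single constraint costs $8/(W_{ib}\Delta_{ib}^2)$, split equally between $i$ and $i^b$. Therefore
$$\max_{i:(i,b)\in\Xi}\frac8{W_{ib}\Delta_{ib}^2}\le h_b\le\sum_{i:(i,b)\in\Xi}\frac8{W_{ib}\Delta_{ib}^2}.\tag{8}$$
By the law of large numbers, $W_{ib}/(Bw_{i^bi})\to1$ in probability, uniformly over $\Xi$.

Let $U_b$ and $V_b$ be the maximum and the sum of $8/(w_{i^bi}\Delta_{ib}^2)$ over $i\notin\{1,i^b\}$. By Assumption 2 and inclusion–exclusion,
$$\mathrm P(U_b>x)\sim\sqrt8\,\kappa\,x^{-1/2}\qquad(x\to\infty).$$
The difference $V_b-U_b$ is at most a constant divided by the squared gap between the smallest and third smallest means. Its tail is thus $o(x^{-1/2})$, and truncation as in (5) gives $\sum_b(V_b-U_b)=o_p(B^2)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. For $B$ i.i.d. nonnegative variables with tail asymptotic to $\nu x^{-1/2}$, the ranked values and their sum, divided by $B^2$, converge jointly to $(\nu^2\Gamma_r^{-2})_{r\ge1}$ and $\nu^2\sum_r\Gamma_r^{-2}$ (LePage et al. 1981). By (8), $B^{-1}\sum_bh_b$ therefore converges in distribution to $8\kappa^2\sum_r\Gamma_r^{-2}$. The Laplace transform of $\sum_r\Gamma_r^{-2}$ is
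$$\exp\Big(-\int_0^\infty(1-e^{-s/u^2})\,du\Big)=e^{-\sqrt{\pi s}},$$
which is also that of $\pi/(2Z^2)$. This proves (a). The ranked shares converge to $(\Gamma_r^{-2}/\sum_j\Gamma_j^{-2})_{r\ge1}$, whose law is $\mathrm{PD}(1/2,0)$ (Pitman and Yor 1997). This proves (b).

The first inequality in (c) follows from Lemma 2 with $x_{ib}=G_{ib}(\alpha^{\rm bal})$. For the second, choose $d$ parameters won by solution 1. At each, reverse the order of solution 1 and some other solution $i$. Tightness and (1) show that this costs $\underline{LDR}^*/W_{ib}\le2\,\underline{LDR}^*/d$. Solution 1 then has no more votes than the runner-up, at a total cost of at most $2\,\underline{LDR}^*$.

For (d), a false selection changes the winner at no fewer than $d/2$ parameters. Under equal allocation, a change at $b$ costs at least $g_b^2/(4kB)$. Choose $t>0$ with $\mathrm P(g_b\le t)\le D/8$. With high probability, every set of at least $d/2$ parameters contains at least $DB/4$ with $g_b>t$. The LDR is then at least $Dt^2/(16k)$. ∎

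Part (b) shows that the balanced allocation spends all but an arbitrarily small share of the budget on $O_p(1)$ parameters, although the MPB leads by about $DB$ votes. By part (c), the lower bound of Kim et al. (2021) is accurate within a factor of two at its own maximizer. The loss arises because the bound undervalues allocations that leave a few near-ties unresolved, equal allocation among them.
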